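# A Short Convergence Proof for the Relaxed Variable Metric Primal-Dual Fixed-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the weak convergence theorem of Huang, Tang, Wen and Li for the relaxed variable metric primal-dual fixed-point algorithm in Hilbert spaces. The proof rests on one inequality for the primal-dual gap at the midpoint of the primal step. This inequality gives both the decrease of the distance to a solution and the optimality of weak cluster points. Averaged operators, cocoercivity, maximal monotonicity and demiclosedness are not needed. We keep the original conditions on the metrics and relaxation parameters, with the relaxation margin bounded away from zero, as the original proof also requires. Separately, we show that this uniformity can be dropped when the primal stepsizes stay away from their upper limit, and that convergence can fail when neither condition holds.

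**Keywords:** primal-dual algorithm; variable metric; over-relaxation; weak convergence

**MSC:** 65K05; 90C25

## 1. Introduction

Let $H$ and $G$ be real Hilbert spaces. This note concerns the problem

$$\min_{x\in H}\ f(x)+h(Lx). \tag{1}$$

Here $L:H\to G$ is linear and bounded, and $h:G\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous. The function $f:H\to\mathbb R$ is convex and has a $\frac1\beta$-Lipschitz gradient, with $\beta>0$. Total variation deblurring is a typical instance. Primal-dual methods treat (1) by looking for a saddle point of

$$K(v,x)=f(x)+\langle Lx,v\rangle-h^*(v), \tag{2}$$

that is, a pair $(v^*,x^*)$ such that

$$K(v,x^*)\le K(v^*,x)\qquad\text{for all }(v,x)\in G\times H. \tag{3}$$

We write $\Omega$ for the set of these pairs and suppose that $\Omega\ne\emptyset$.

Chen et al. [1] introduced the primal-dual fixed-point algorithm PDFP²O for (1); see also [2,3]. Combettes et al. [4] interpreted it as a preconditioned forward–backward iteration. Huang et al. [5] proposed a version with variable metrics and over-relaxation, called Rv_PDFP²O. Their main result [5, Theorem 1] is its weak convergence.

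The known proofs of such results have two main parts: the distance to a solution decreases, and weak cluster points are solutions. Combettes and Vũ [6] carried out both for variable metrics and relaxation parameters at most one. Glaudin [7] and Cui et al. [8] reached larger parameters through averaged operators, and the proof in [5] follows [8]. Valkonen [9] and Giselsson [10] obtained the decrease more directly, from a three-point inequality. Their weak convergence results measure distance in a fixed metric. Shen et al. [11] treated variable metrics in finite dimensions through enlargements of monotone operators. Table 1 compares the closest arguments in Hilbert spaces.

**Table 1.** Tools used in the two main parts of the proof.

| Proof | Decrease of the distance | Optimality of cluster points |
|---|---|---|
| Combettes and Vũ [6] | cocoercivity; firm nonexpansiveness of resolvents | weak–strong closedness of two maximally monotone graphs |
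| Cui et al. [8], Huang et al. [5] | cocoercivity; composition rule for averaged operators | limit metric; perturbation lemma; demiclosedness |
| Giselsson [10] | cocoercivity; Young's inequality | maximality of a sum; weak–strong closedness of its graph |
| This note | Lemma 1 | Lemma 1 |

The earlier arguments use different tools for the two parts, and for (1) they need the Baillon–Haddad theorem to supply cocoercivity. In return, [6,8,10] cover general monotone inclusions, which we do not. For problem (1), we obtain both parts from Lemma 1, which is a sum of four elementary inequalities.

One hypothesis needs care. In [5], the relaxation parameter stays below its upper limit by a margin $\xi_k>0$. The passage from (17) to (18) in that paper uses $\inf_k\xi_k>0$, which is explicit in [8]. We prove the theorem with this reading. We also show that the literal reading is correct if the primal stepsizes stay away from $2\beta$ (Proposition 1), but false in general (Example 1).

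Section 2 lists the facts we use and credits the ideas we borrow. Section 3.1 contains the whole proof, and Section 3.2 discusses the margin. Section 4 concludes.

## 2. Preliminaries and Related Work

We write $D\succeq0$ if $D$ is a bounded, self-adjoint, positive semi-definite operator. The class $S_{++}$ consists of those $D$ with $D\succeq cI$ for some $c>0$, and $\|w\|_D^2=\langle w,Dw\rangle$. A weak cluster point means the weak limit of a subsequence. The following facts are standard; see [12] for the convex analysis.

Convexity and the descent lemma give

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac1{2\beta}\|y-x\|^2. \tag{4}$$

The conjugate $h^*$ is proper, convex and lower semi-continuous. For $P\in S_{++}$, the point $\operatorname{prox}^P_{h^*}(y)$ is the minimizer of $h^*+\frac12\|\cdot-y\|_P^2$, and

$$p=\operatorname{prox}^P_{h^*}(y)\iff P(y-p)\in\partial h^*(p). \tag{5}$$

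Inversion reverses the order on $S_{++}$, and

$$\|Dw\|^2\le\|D\|\,\langle w,Dw\rangle\qquad\text{for }D\succeq0. \tag{6}$$

A bounded sequence has a weak cluster point, and converges weakly if it has only one. A convex lower semi-continuous function is weakly lower semi-continuous.

Finally, if $(v^*,x^*)\in\Omega$, then (3) shows that $h^*(v^*)$ is finite, that $x^*$ minimizes $K(v^*,\cdot)$, and that $v^*$ maximizes $K(\cdot,x^*)$. Hence

$$\nabla f(x^*)+L^*v^*=0,\qquad Lx^*\in\partial h^*(v^*). \tag{7}$$

*Related Work*

Two estimates are commonly used for a step from $y$ to $z$. The first is a consequence of cocoercivity [9,10]:

$$0\le\langle\nabla f(y)-\nabla f(x),z-x\rangle+\frac1{4\beta}\|y-z\|^2. \tag{8}$$

Its constant gives the full relaxation range, but it contains no function values, so cluster points are identified by a separate argument. The second underlies the usual gap inequalities, such as those of [13] and [5, Lemma 2]:

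$$f(z)-f(x)\le\langle\nabla f(y),z-x\rangle+\frac1{2\beta}\|y-z\|^2. \tag{9}$$

Function values pass to weak limits by semi-continuity, but the doubled constant gives the decrease only on a smaller range. For gap rates on larger parameter ranges, see Davis [14] and the recent work of Dai and Yan [15].

Our observation is that evaluating $f$ at $\frac12(y+z)$ keeps both the function values of (9) and the constant of (8). The cost is a linear term that vanishes at saddle points.

The other ideas are borrowed. Applying (4) at a translated point is the device behind the textbook proof of cocoercivity [16, Theorem 2.1.5]. Identifying cluster points by semi-continuity is customary in minimization; see, for example, [17]. The uniqueness of the cluster point is Opial's argument [18], in the variable metric form of Combettes and Vũ [19], and we write it out in full.

## 3. Convergence of the Relaxed Variable Metric Primal-Dual Fixed-Point Algorithm

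Let $P_k\in S_{++}$ act on $G$, let $Q_k\in S_{++}$ act on $H$, and write $u^k=(v^k,x^k)$ and $\tilde u^{k+1}=(\tilde v^{k+1},\tilde x^{k+1})$. Starting from any $u^0$, the algorithm Rv_PDFP²O of [5] computes

$$\begin{cases}
\tilde v^{k+1}=\operatorname{prox}^{P_k}_{h^*}\big((I-P_k^{-1}LQ_k^{-1}L^*)v^k+P_k^{-1}L(x^k-Q_k^{-1}\nabla f(x^k))\big),\\
\tilde x^{k+1}=x^k-Q_k^{-1}\nabla f(x^k)-Q_k^{-1}L^*\tilde v^{k+1},\\
u^{k+1}=(1-\rho_k)u^k+\rho_k\tilde u^{k+1}.
\end{cases}\tag{10}$$

As in [5], the map $u^k\mapsto\tilde u^{k+1}$ is denoted by $\hat T_{(k)}$.

### 3.1. Convergence Analysis

Set

$$q_k=\|Q_k^{-1}\|,\qquad R_k=P_k-LQ_k^{-1}L^*,\qquad M_k=U_k^{-1}=\begin{pmatrix}R_k&0\\0&Q_k\end{pmatrix}.$$

We work under the following conditions. The first ensures that $M_k\in S_{++}$.

**(A1)** $\|P_k^{-1}\|\,\|LQ_k^{-1}L^*\|<1$ and $q_k<2\beta$.

**(A2)** $\underline\rho\le\rho_k\le2-\dfrac{q_k}{2\beta}-\xi_k$, where $\underline\rho>0$ and $\xi_k\ge0$.

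**(A3)** $U_{k+1}\succeq U_k$.

**(A4)** $\vartheta=\sup_k\|U_k\|<+\infty$.

These are the conditions of [5], except that we allow $\xi_k=0$ and do not require strict increase in (A3). Write $\langle u,u'\rangle_k=\langle u,M_ku'\rangle$ and $\|u\|_k=\|u\|_{U_k^{-1}}$. By (A3) and (A4),

$$\vartheta^{-1}I\preceq M_{k+1}\preceq M_k\preceq M_0. \tag{11}$$

Define the residual and the primal midpoint by

$$d^k=(a^k,b^k)=u^k-\tilde u^{k+1},\qquad m^k=\tfrac12(x^k+\tilde x^{k+1}).$$

The second line of (10) reads $x^k-Q_k^{-1}\nabla f(x^k)=\tilde x^{k+1}+Q_k^{-1}L^*\tilde v^{k+1}$. Inserting this into the first line and using (5), we can rewrite (10) as

$$R_ka^k+L\tilde x^{k+1}\in\partial h^*(\tilde v^{k+1}),\qquad \nabla f(x^k)=Q_kb^k-L^*\tilde v^{k+1},\qquad u^{k+1}=u^k-\rho_kd^k. \tag{12}$$

**Lemma 1.** *Under (A1), every $u=(v,x)\in G\times H$ satisfies*

$$K(v,m^k)-K(\tilde v^{k+1},x)\le\langle d^k,\tilde u^{k+1}-u\rangle_k+\frac12\langle\nabla f(x)+L^*v,b^k\rangle+\frac1{4\beta}\|b^k\|^2. \tag{13}$$

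**Proof.** We may assume $h^*(v)<+\infty$, since otherwise the left side is $-\infty$. Abbreviate $(\tilde v,\tilde x)=\tilde u^{k+1}$ and $e=b^k/2$, so that $m^k=x^k-e=\tilde x+e$. By (4) and (12),

$$\begin{aligned}
f(m^k)-f(x^k)&\le-\langle\nabla f(x^k),e\rangle+\tfrac1{2\beta}\|e\|^2,\\
f(x^k)-f(x+e)&\le\langle\nabla f(x^k),x^k-x-e\rangle,\\
f(x+e)-f(x)&\le\langle\nabla f(x),e\rangle+\tfrac1{2\beta}\|e\|^2,\\
h^*(\tilde v)-h^*(v)&\le\langle R_ka^k+L\tilde x,\tilde v-v\rangle.
\end{aligned}$$

Sum these inequalities and add $\langle Lm^k,v\rangle-\langle Lx,\tilde v\rangle$ to both sides. The left side becomes that of (13). On the right, the terms with $\nabla f(x^k)$ total $\langle Q_kb^k-L^*\tilde v,\tilde x-x\rangle$. The terms in which $L$ appears then total

$$-\langle L(\tilde x-x),\tilde v\rangle+\langle L\tilde x,\tilde v-v\rangle+\langle Lm^k,v\rangle-\langle Lx,\tilde v\rangle=\langle L^*v,e\rangle.$$

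The remaining terms are $\langle d^k,\tilde u^{k+1}-u\rangle_k+\langle\nabla f(x),e\rangle+\frac1\beta\|e\|^2$. This proves (13). □

The convergence theorem of Huang et al. [5, Theorem 1] follows by using (13) twice.

**Theorem 1.** *Assume (A1)–(A4) and $\xi=\inf_k\xi_k>0$. The iterates of (10) have the following properties.*

(1) *For each $u^*\in\Omega$, the sequence $\{\|u^k-u^*\|_{U_k^{-1}}\}$ is nonincreasing, and hence convergent.*

(2) *$\|u^k-\hat T_{(k)}(u^k)\|\to0$.*

(3) *$u^k\rightharpoonup\bar u$ for some $\bar u\in\Omega$.*

*Property (1) also holds when $\xi=0$.*

**Proof.** (1) Put $E_k=\|u^k-u^*\|_k^2$. By (11) and (12), $E_{k+1}\le\|u^k-u^*-\rho_kd^k\|_k^2$. Expanding the square and using $u^k=\tilde u^{k+1}+d^k$ gives

$$E_k-E_{k+1}\ge\rho_k\Big[(2-\rho_k)\|d^k\|_k^2+2\langle d^k,\tilde u^{k+1}-u^*\rangle_k\Big]. \tag{14}$$

Take $u=u^*$ in (13). The left side is nonnegative by (3), and the middle term on the right vanishes by (7). Since $\|b^k\|^2\le q_k\|d^k\|_k^2$, we get $2\langle d^k,\tilde u^{k+1}-u^*\rangle_k\ge-\frac{q_k}{2\beta}\|d^k\|_k^2$. Therefore, by (A2),

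$$E_k-E_{k+1}\ge\rho_k\Big(2-\rho_k-\frac{q_k}{2\beta}\Big)\|d^k\|_k^2\ge\underline\rho\,\xi_k\|d^k\|_k^2\ge0. \tag{15}$$

(2) By (11) and (15), $\underline\rho\,\xi\,\vartheta^{-1}\|d^k\|^2\le E_k-E_{k+1}\to0$.

(3) The sequence $\{u^k\}$ is bounded, because $\|u^k-u^*\|^2\le\vartheta E_0$. Let $\bar u=(\bar v,\bar x)$ be a weak cluster point. Since $d^k\to0$, the pairs $(\tilde v^{k+1},m^k)$ converge weakly to $\bar u$ along the same subsequence. Fix $(v,x)$ with $h^*(v)<+\infty$. The right side of (13) tends to zero. The left side is a convex lower semi-continuous function of $(\tilde v^{k+1},m^k)$. Hence $K(v,\bar x)\le K(\bar v,x)$. This inequality is trivial when $h^*(v)=+\infty$, so $\bar u\in\Omega$ by (3).

Now let $z$ and $z'$ be weak cluster points, and put $w=z-z'$. By (11), $\|w\|_k^2$ decreases to a limit $\ell\ge\vartheta^{-1}\|w\|^2$. For $n\le k$, (6) gives

$$\|M_nw-M_kw\|^2\le\|M_0\|\big(\|w\|_n^2-\|w\|_k^2\big),$$

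so $M_kw$ converges in norm. Consider the identity

$$\|u^k-z'\|_k^2-\|u^k-z\|_k^2=\langle2u^k-z-z',M_kw\rangle.$$

The left side converges by part (1). The right side tends to $\ell$ along a subsequence with weak limit $z$, and to $-\ell$ along one with weak limit $z'$. Thus $\ell=0$ and $z=z'$. □

### 3.2. The Margin in the Relaxation Parameters

This subsection is not needed for Theorem 1. It examines what happens when $\inf_k\xi_k=0$, which the wording of [5] permits. First, properties (2) and (3) may then fail.

**Example 1.** Let $H=G=\mathbb R$, $f(x)=x^2/2$, $\beta=1$, $h=0$ and $L=1$. Then $h^*$ is the indicator function of $\{0\}$, and $\Omega=\{(0,0)\}$. Choose

$$\xi_k=2^{-k-3},\qquad Q_k^{-1}=q_k=2-2\xi_k,\qquad P_k=q_k+q_k^{-1},\qquad\rho_k=1.$$

Then $U_k=q_kI$ and $2-q_k/2-\xi_k=1$. So (A1)–(A4) hold, with $\xi_k>0$ and with strict increase in (A3). From $u^0=(0,1)$ we obtain $v^k=0$ and $x^{k+1}=-(1-2\xi_k)x^k$. The signs of $x^k$ alternate, while $|x^k|\ge1-\sum_{j\ge0}2\xi_j=\frac12$. Hence the residual does not tend to zero and $\{u^k\}$ diverges.

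In this example $q_k\to2\beta$. The next result shows that every counterexample has this feature. Only here do we use the Baillon–Haddad theorem [12], which states that

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\beta\|\nabla f(x)-\nabla f(y)\|^2\qquad\text{for all }x,y\in H.$$

**Proposition 1.** *Assume (A1)–(A4) and $q=\sup_kq_k<2\beta$. Then properties (1)–(3) of Theorem 1 hold, even if $\xi_k=0$ for all $k$.*

**Proof.** The condition $\xi>0$ was used only to prove $d^k\to0$, so it suffices to establish this limit. Fix $u^*\in\Omega$ and put $g^k=\nabla f(x^k)-\nabla f(x^*)$. By (7) and (12),

$$Q_kb^k-g^k=L^*(\tilde v^{k+1}-v^*). \tag{16}$$

Apply the monotonicity of $\partial h^*$ to the inclusions in (7) and (12). Together with (16) and the Baillon–Haddad theorem, this gives

$$\langle d^k,\tilde u^{k+1}-u^*\rangle_k\ge\langle g^k,\tilde x^{k+1}-x^*\rangle\ge\beta\|g^k\|^2-\langle g^k,b^k\rangle.$$

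Insert this into (14) and use $2-\rho_k\ge q_k/(2\beta)$:

$$E_k-E_{k+1}\ge\frac{\rho_k}{2\beta}\Big[q_k\|a^k\|_{R_k}^2+\langle b^k,(q_kQ_k-I)b^k\rangle+\|2\beta g^k-b^k\|^2\Big].$$

The three terms in brackets are nonnegative, so each tends to zero. By (A3), $q_k$ increases to $q$, and $b^k=(x^k-x^{k+1})/\rho_k$ is bounded. Using (6) and (11), we conclude that

$$a^k\to0,\qquad Q_kb^k-\frac{b^k}{q}\to0,\qquad g^k-\frac{b^k}{2\beta}\to0.$$

Then (16) yields

$$\Big(\frac1q-\frac1{2\beta}\Big)b^k-L^*(v^k-v^*)\to0.$$

Since $q<2\beta$ and $v^{k+1}-v^k=-\rho_ka^k\to0$, it follows that $b^{k+1}-b^k\to0$.

We finish with a familiar argument for bounded sequences with slowly varying increments. For each fixed $n\ge1$,

$$x^k-x^{k+n}-\Big(\sum_{j=k}^{k+n-1}\rho_j\Big)b^k=\sum_{j=k}^{k+n-1}\rho_j(b^j-b^k)\to0\qquad(k\to\infty).$$

Hence $n\underline\rho\,\limsup_k\|b^k\|\le2\sup_k\|x^k\|$ for every $n$. Therefore $b^k\to0$, and so $d^k\to0$. □

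## 4. Conclusions

The convergence theorem for Rv_PDFP²O, with a uniform relaxation margin, follows from the midpoint inequality (13) and Opial's argument. Tested at a saddle point, (13) gives the decrease of the distance on the whole range (A2). Tested at an arbitrary point, it shows that weak cluster points are saddle points. Under (A1)–(A4), the uniform margin can be replaced by $\sup_k\|Q_k^{-1}\|<2\beta$, but the two conditions cannot both be omitted.
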